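# Extremely Fast Decision Trees Never Stop Rebuilding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often Hoeffding Anytime Tree (HATT), the algorithm behind the Extremely Fast Decision Tree, discards what it has learned when it tests numeric thresholds. Even on a smooth stationary stream with unique best splits, it discards everything below the root infinitely often. A rebuild at time $n$ is followed by one at time about $Kn^{4/3}Z^{-4}$, where $K$ is explicit and $Z$ has Chernoff's distribution. The tree converges to the asymptotic batch tree in probability, but not almost surely. By time $t$, a position at depth $h$ has been revised $(1+o(1))(\log_{4/3}\ln t)^{h+1}/(h+1)!$ times. No learner with an equally accurate root split can improve the base $4/3$ on all such streams. Letting thresholds move without discarding subtrees restores almost sure convergence, at the batch rate up to a logarithmic factor.

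## 1 Introduction

We analyse HATT, due to Manapragada, Webb and Salehi [1], on numeric attributes. Hoeffding Tree [3] makes each split permanent. HATT instead compares the installed split with the best available one, and replaces it, together with its subtree, when the difference in gain exceeds the Hoeffding bound.

The convergence guarantee for HATT [1, 2] concerns finitely many candidate splits with distinct gains. Much of its benchmark data is numeric, and a numeric attribute offers splits whose gains are arbitrarily close to the best. Does HATT ever stop discarding its tree in that case, and if not, when does it do so?

It never stops. A threshold chosen from $n$ examples is off by about $n^{-1/3}$, and so loses about $n^{-2/3}$ in gain. The Hoeffding bound shrinks to that size near time $n^{4/3}$. The root then makes a tiny correction and loses all its descendants.

In Section 3 we turn this calculation into a limit law and extend it to every depth. In Section 5 we compare HATT with the batch learner, with arbitrary learners, and with a variant whose thresholds slide. Table 1 summarises the outcomes.

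| Treatment of thresholds | Root revisions by time $t$ | Convergence to the batch tree | Root threshold error |
|---|---|---|---|
| Frozen unless the attribute changes | $O(1)$ | Fails | Does not vanish |
| Revised by the HATT rule | $\log_{4/3}\ln t+O(1)$ | In probability only | Of order $t^{-1/4}$ infinitely often |
| Sliding, with subtrees kept | $O(1)$ | Almost sure | $O(t^{-1/3}\ln^{2/3}t)$ |

*Table 1. Three treatments of numeric attributes. A revision discards the subtree.*

## 2 Background

Examples $(x,y)$ are i.i.d. with law $P$, where $x\in[0,1]^d$ and $y$ takes finitely many values. A *test* $s=(j,\theta)$ sends $x$ left if $x_j\le\theta$.

**Information gain.** For a probability measure $\mu$, put $a_\mu(s)=(\mu(x_j\le\theta,y))_y$ and $p_\mu=(\mu(y))_y$. The gain of $s$ is $G_\mu(s)=\Phi(a_\mu(s),p_\mu)$, where
$$\Phi(a,p)=H(p)-H(a)-H(p-a),\qquad H(a)=-\sum_y a_y\ln\frac{a_y}{\sum_{y'}a_{y'}}.$$
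The null test has gain zero. The function $\Phi$ is Hölder continuous of order $1/2$, and smooth where all $0<a_y<p_y$. There $\partial\Phi/\partial a_y=\ln(\pi_y^-/\pi_y^+)$, where $\pi^-$ and $\pi^+$ are the class distributions of the two children.

For a box $A$, let $P_A$ be $P$ conditioned on $x\in A$. The *asymptotic batch tree* $DT_*$ starts from the cube and splits each cell $A$ by the test maximising $G_{P_A}$.

**Hoeffding bound.** After $n$ examples the bound is $\epsilon_n=\gamma/\sqrt n$. In [1, 3], $\gamma$ is the range of the gain times $\sqrt{\ln(1/\delta)/2}$. Our results hold for every $\gamma>0$.

We use three published results.

**Chernoff's distribution [7].** For two-sided Brownian motion $B$, the process $B(v)-v^2$ has an integrable maximum, attained at a unique point $Z$. The variable $Z$ has a bounded density, and $\Pr(|Z|>z)\le C\exp(-cz^3)$.

**KMT approximation [8].** The empirical distribution function $F_m$ of $m$ independent uniform variables can be coupled with a Brownian bridge $B^\circ$ so that, outside probability $C/m$,
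$$\sup_z\bigl|m(F_m(z)-z)-\sqrt m\,B^\circ(z)\bigr|\le C\ln m.$$

**Freedman's inequality [16].** A martingale with increments bounded by $1$ and total conditional variance at most $v$ deviates by $z$ with probability at most $2\exp(-z^2/(2v+2z))$.

## 3 Hoeffding Anytime Tree on Numeric Attributes

The pseudocode of [1] is written for nominal attributes. We apply it with each threshold test regarded as a binary attribute, and with exact node statistics, as in [9].

At a node holding $n$ examples, let $\hat G_n$ be the empirical gain. Let $\hat s_n$ be a maximiser whose threshold is an observed value, with ties broken by a fixed rule. Put $\Gamma_n(s)=\hat G_n(\hat s_n)-\hat G_n(s)$. Leaves carry the null test.

> **Algorithm 3.1 (HATT).** Start with one empty leaf. For each example, find its path in the current tree. At each node of the path, root first:
>
> 1. Add the example to the node's statistics.
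> 2. If the node's test $s$ has $\Gamma_n(s)>\epsilon_n$, *revise* the node: install $\hat s_n$, replace its descendants by two empty leaves, and proceed to the next example.

A revised node keeps its own statistics. Its first split counts as a revision.

One could instead allow a replacement only when the attribute changes. By Lemma 3.1(a) below, the best empirical attribute is eventually constant. The root then freezes at an observed threshold, which is almost surely not optimal. This gives the first row of Table 1.

### 3.1 Convergence

Call a box $A$ *regular* if $G_{P_A}$ has a unique maximiser $(j_A,\theta_A)$ and a negative second derivative in $\theta$ there. We assume the following.

- The joint densities $f_y(x)$ are strictly positive on the cube, with $\alpha$-Hölder first derivatives for some $\alpha\in(0,1]$.
- The cells of $DT_*$ are regular down to the depth under discussion.

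Lemma 5.2 gives streams satisfying both assumptions at every depth.

A child's cell depends on its parent's random threshold, so we need estimates that also hold on nearby cells. Fix a cell of $DT_*$. The gain is jointly continuous in the box and the threshold, and so is its second derivative near the optimum. Hence all boxes $A$ in a small neighbourhood $\mathcal U$ of the cell are regular, with $j_A$ constant and $\theta_A$ continuous.

We run the algorithm on a stream from $P_A$, for $A\in\mathcal U$. The constants $c,C,N_0,u_0$ are positive and uniform over $\mathcal U$. The values of $c$ and $C$ may change between lines, and $N_0$ is as large as needed. Implied constants in almost sure asymptotic statements may be random.

Write $s_u=(j_A,\theta_A+u)$, and call this test *local* if $|u|\le u_0$. Let $D(s)=G_{P_A}(s_0)-G_{P_A}(s)$. For small $u_0$, local thresholds stay away from the faces of $A$, and
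$$cu^2\le D(s_u)=bu^2\bigl(1+O(|u|^\alpha)\bigr)\ \text{ for local tests},\qquad D\ge c\ \text{ otherwise}.\tag{1}$$

Let $\psi_y=\ln(\pi_y^-/\pi_y^+)$ at $s_0$, and let $g_y$ be the density of $(x_{j_A},y)$ at $\theta_A$ under $P_A$. Put
$$\sigma^2=\sum_y g_y\psi_y^2,\qquad \Lambda=\sigma^{4/3}b^{-1/3},\qquad K=\gamma^2/\Lambda^2.$$
The best gain is positive, so $\pi^-\ne\pi^+$ and $\sigma>0$.

For another probability measure $\mu$, let $\|\mu-P_A\|$ be the largest discrepancy over events $\{x_j\in I,\ \text{class }y\}$ with $I$ an interval. Put
$$\Delta(u)=a_{P_A}(s_u)-a_{P_A}(s_0),\qquad e(u)=a_\mu(s_u)-a_\mu(s_0)-\Delta(u).$$
When $\|\mu-P_A\|$ is small, local tests satisfy
$$G_\mu(s_u)-G_\mu(s_0)=-D(s_u)+\psi\cdot e+O\bigl((|u|+|e|)\|\mu-P_A\|+|u||e|\bigr).\tag{2}$$
To see this, move the first argument of $\Phi$ by $\Delta(u)$ and then by $e(u)$. Second derivatives are bounded, so the first move contributes $-D(s_u)+O(|u|\|\mu-P_A\|)$. Along the second move, the gradient is $\psi+O(|u|+\|\mu-P_A\|)$.

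Put $\ell_n=\ln^2n$ and $r_n=(\ell_n/n)^{1/3}$. Call $n$ *typical* if, in every stretch of $m$ consecutive examples among the first $n$, the count of every event $\{x_j\in I,\ \text{class }y\}$ is within
$$\sqrt{m|I|\ell_n}+\ell_n\tag{3}$$
of its mean.

Apply Freedman's inequality, with a quarter of this deviation, to intervals whose endpoints are multiples of $1/n$. Rounding an interval to this grid changes its mean count by $O(1)$. So a large $n$ is atypical with probability at most $Cn^4\exp(-c\ell_n)$. Let $\nu\ge N_0$ be the least integer from which every $n$ is typical. Each moment of $\nu$ is bounded uniformly over $\mathcal U$.

Let $n_1<n_2<\cdots$ be the root's revision times. The *deadline* of a test $s$ is $(\gamma/D(s))^2$, the time at which the Hoeffding bound equals $D(s)$. Let $T_k$ be the deadline of the test installed at $n_k$.

**Lemma 3.1.** *For $n\ge\nu$:*

*(a) $\hat s_n=s_u$ for some $|u|\le Cr_n$;*

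*(b) every test satisfies $|\Gamma_n(s)-D(s)|\le n^{-1/9}(D(s)+\epsilon_n)$.*

*Almost surely every $n_k$ is finite. If $n_k\ge\nu$, then*
$$T_k\ge n_k^{1.3},\qquad n_{k+1}=T_k+O(T_k^{8/9}).\tag{4}$$
*In particular, $T_k/2\le n_{k+1}\le2T_k$ and $n_{k+1}\ge n_k^{5/4}$.*

*Proof.* By (3), the empirical measure $\mu$ has $\|\mu-P_A\|\le Cr_n^{3/2}$ and $|e(u)|\le C(|u|^{1/2}r_n^{3/2}+r_n^3)$. Hölder continuity gives $\sup_s|\hat G_n-G_{P_A}|\le C(\ell_n/n)^{1/4}$. By (1), $\hat s_n$ is local, and (b) holds for tests that are not local.

For local tests, (2) gives
$$|\hat G_n(s_u)-\hat G_n(s_0)+D(s_u)|\le C(|u|^{1/2}r_n^{3/2}+r_n^3).$$
At the maximiser, $cu^2$ is at most the right side. This proves (a), and shows that $\Gamma_n(s_0)\le Cr_n^2$. Part (b) now follows from (1) and the weighted arithmetic–geometric mean inequality
$$|u|^{1/2}r_n^{3/2}\le n^{-1/8}u^2+n^{1/24}r_n^2=n^{-1/8}\bigl(u^2+\ell_n^{2/3}n^{-1/2}\bigr).$$

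The test $s(t)$ in force after step $t$ has $\Gamma_t(s(t))\le\epsilon_t$. By (b),
$$D(s(t))\le(1+3t^{-1/9})\epsilon_t\qquad(t\ge\nu).\tag{5}$$
Almost surely no observed value equals $\theta_A$. Every test ever in force therefore has $D>0$, and (5) forces its eventual replacement.

If $n_k\ge\nu$, then (a) gives $T_k\ge cr_{n_k}^{-4}\ge n_k^{1.3}$. Inequality (5) gives the upper bound on $n_{k+1}$. By (b), a revision at $n$ requires
$$n>T_k\left(\frac{1-n^{-1/9}}{1+n^{-1/9}}\right)^2,$$
which gives the lower bound. ∎

Thus the next revision time is essentially fixed when a test is installed. To find the law of the next test, we need the maximiser of $Q(v)=B(v)-v^2$ to be stable. We use the tilting device of [7, 10].

**Lemma 3.2.** *For $\zeta,\eta>0$, the probability that some $v$ has $|v-Z|\ge\eta$ and $Q(v)\ge Q(Z)-\zeta$ is at most $2\zeta/\eta^2$.*

*Proof.* Let $M(a)=\max_v(Q(v)+av)$. Completing the square and using stationary increments gives $\mathbb EM(a)=\mathbb EM(0)+a^2/4$. So $M(a)+M(-a)-2M(0)$ has mean $a^2/2$, and it is nonnegative by convexity.

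On the event in question this variable is at least $a\eta-\zeta$, as we see by evaluating one maximum at $v$ and the other at $Z$. Take $a=2\zeta/\eta$ and apply Markov's inequality. ∎

**Lemma 3.3.** *Fix an integer $N\ge N_0$, and let $\kappa$ be the first index with $n_\kappa\ge N$. On an extended probability space there are i.i.d. Chernoff variables $Z_1,Z_2,\dots$, independent of the stream up to $n_\kappa$, with the following property. Outside probability $CN^{-c}$, we have $\nu\le N\le T_\kappa\le N^C$, and for all $i\ge1$,*
$$T_{\kappa+i}=K\,T_{\kappa+i-1}^{4/3}\,Z_i^{-4}\bigl(1+O(T_{\kappa+i-1}^{-c})\bigr).\tag{6}$$

*Proof.* **The first deadline.** Outside probability $C/N$, we have $\nu\le N$ and, for every $i$, coordinate $j_A$ of example $i$ is at least $\max(i,N)^{-2}$ from $\theta_A$. Every test in force by a time $n\ge N$ then has deadline at most $Cn^8$. By (5), $n_\kappa\le CN^8$, so $T_\kappa\le CN^{64}$. Also $T_\kappa\ge N$ by (4).

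**Fresh blocks.** Define
$$m_i=\max(\lceil T_{\kappa+i-1}\rceil,2^iN),\qquad \tau_1=n_\kappa,\qquad \tau_i=\max(n_{\kappa+i-1},\tau_{i-1}+m_{i-1}).$$
Block $i$ consists of the $m_i$ examples after $\tau_i$. Each $\tau_i$ is a stopping time at which $m_i$ is known and the earlier blocks are complete. Given the past, block $i$ is therefore an i.i.d. sample of known size.

On $\{\nu\le N\}$, (4) gives $m_i=\lceil T_{\kappa+i-1}\rceil$ and $m_i\ge m_{i-1}^{5/4}$. It follows that
$$\tau_i\le n_{\kappa+i-1}+\sum_{l<i}m_l\le Cm_i^{4/5}.$$
So the first $n_{\kappa+i}$ examples differ from block $i$ by two stretches of length $O(m_i^{8/9})$.

**One Brownian motion per block.** Write $m=m_i$ and $u=v(\sigma/b)^{2/3}m^{-1/3}$, where $|v|\le\ln m$. The notation $\tilde O$ hides powers of $\ln m$. Let $S(u)=m\,\psi\cdot e(u)$, computed from the block's empirical measure.

Map $(x,y)$ to $\sum_{y'<y}p_{y'}+a_y(j_A,x_{j_A})$, with $a$ and $p$ taken under $P_A$. The image is uniform on $[0,1]$. Let $z_y$ be the image of threshold $\theta_A$ in class $y$. These points are separated from each other and from $0$ and $1$. Using fresh auxiliary randomness, KMT gives, outside probability $C/m$,
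$$S(u)=\sqrt m\sum_y\psi_y\bigl[B^\circ(z_y+\Delta_y(u))-B^\circ(z_y)\bigr]+O(\ln m).$$

Write $B^\circ(z)=B_0(z)-zB_0(1)$ for a Brownian motion $B_0$. Outside probability $C/m$, we have $|B_0(1)|\le\ln m$, and $B_0$ varies by at most $m^{-1/3}\ln^3m$ on every interval of length $m^{-2/3}\ln^3m$. Since $\Delta_y(u)=g_yu+O(u^2)$,
$$S(u)=\sqrt m\sum_y\psi_y\bigl[B_0(z_y+g_yu)-B_0(z_y)\bigr]+\tilde O(m^{1/6}).$$
The terms use disjoint intervals, so their sum is a two-sided Brownian motion in $u$ with variance parameter $\sigma^2$. Rescaling gives
$$m^{-1/3}S(u)=\Lambda B_i(v)+\tilde O(m^{-1/6}),$$
where $B_i$ is standard. Extend $B_i$ to the line by independent increments, and let $Z_i$ maximise $B_i(v)-v^2$. The conditional law of $B_i$ given the past is always the same. This gives the required independence.

**The next test.** Work on $\{\nu\le N\}$ and let $n=n_{\kappa+i}$. By (3), the two stretches contribute $\tilde O(m^{5/18})$ to the centred counts. Also $n/m=1+O(m^{-1/9})$, and the remainder in (2) is $\tilde O(m^{-5/6})$. With (1), we obtain
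$$\left|\frac{m^{2/3}}{\Lambda}\bigl[\hat G_n(s_u)-\hat G_n(s_0)\bigr]-\bigl(B_i(v)-v^2\bigr)\right|\le\zeta:=m^{-\min(\alpha/4,\,1/20)}$$
throughout $|v|\le\ln m$.

By Lemma 3.1(a), the rescaled empirical maximiser $\hat v$ lies in this window. Outside conditional probability $Cm^{-c}$, we have $\zeta^{1/6}\le|Z_i|\le\ln m$, and the event of Lemma 3.2 with parameters $2\zeta$ and $\zeta^{1/3}$ does not occur. Then $\hat v=Z_i(1+O(\zeta^{1/6}))$, so
$$D(\hat s_n)=\Lambda Z_i^2m^{-2/3}\bigl(1+O(m^{-c})\bigr).$$
This is (6). Since $m_i\ge2^iN$ always, the exceptional probabilities sum to at most $CN^{-c}$. ∎

Let $R(t)$ count root revisions up to time $t$, and put $\lambda(t)=\log_{4/3}\ln(t+4)\ge1$. Call a random variable *tame* if each of its moments is bounded uniformly over $\mathcal U$.

**Theorem 3.4.** *The root's revisions satisfy the following.*

*(a) The ratio $n_{k+1}/n_k^{4/3}$ converges in distribution to $KZ^{-4}$.*

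*(b) Almost surely, $\ln n_k=W(4/3)^k+O(\ln k)$ for a random $W\in(0,\infty)$ whose law has no atoms.*

*(c) The variable $Y=\sup_t|R(t)-\lambda(t)|$ is tame.*

*(d) The probability of a revision in $[t/4,4t]$ tends to zero, uniformly over $\mathcal U$.*

*Proof.* The variables $\xi_i=\ln K-4\ln|Z_i|$ have a continuous law with exponential tails. Add to the event of Lemma 3.3 the requirement that $|\xi_i|\le(\ln N)/100+C\ln i$ for all $i$. The resulting event $E_N$ still has probability at least $1-CN^{-c}$. On it, (6) gives
$$(3/4)^i\ln T_{\kappa+i}=\ln T_\kappa+\sum_{l=1}^i(3/4)^l\xi_l+O(N^{-c})\ \in\ \left[\tfrac12\ln T_\kappa,\ 2\ln T_\kappa\right].\tag{7}$$

(a) On $E_N$, the ratio is $KZ_{k-\kappa}^{-4}(1+o(1))$ by (4) and (6). The index $\kappa$ is independent of the $Z_i$. Let $k\to\infty$ and then $N\to\infty$.

(b) On $E_N$, the left side of (7) converges to a positive limit, with remainder $O((3/4)^i(\ln N+\ln i))$. Since $N$ is arbitrary, the expansion holds almost surely. Moreover, on $E_N$,
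$$(4/3)^{\kappa+1}W=\ln T_\kappa+\Xi+O(N^{-c}),\qquad \Xi=\sum_{l\ge1}(3/4)^l\xi_l.$$
The variable $\Xi$ is independent of $(\kappa,T_\kappa)$, and its law is continuous and does not depend on $N$. Any atom of $W$ thus has mass at most $CN^{-c}+\sup_z\Pr(|\Xi-z|\le CN^{-c})$, which tends to zero.

(c) On $E_N$, (7) gives $Y\le\kappa+C\ln\ln N$, and (4) gives $\kappa\le\nu+C\ln\ln N$. So $\Pr(Y-\nu>C\ln\ln N)\le CN^{-c}$ for all $N\ge N_0$. Since $\nu$ is tame, so is $Y$.

(d) Take $N=\lceil\ln t\rceil$ with $t$ large. On $E_N$, a revision in the window requires $|\ln T_{\kappa+i}-\ln t|\le\ln8$ for some $i\ge1$. By (7), $(4/3)^i\ln T_\kappa$ must lie in $[\frac13\ln t,3\ln t]$. This leaves at most eight values of $i$, determined by $T_\kappa$, each with $(3/4)^i\le C\ln N/\ln t$. Given $T_\kappa$ and $\xi_2,\xi_3,\dots$, equation (7) then confines $\xi_1$ to eight intervals of length $o(1)$. ∎

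An *address* $w$ is a finite sequence of left and right moves. Tests converge when their attributes eventually agree and their thresholds converge.

**Theorem 3.5.** *At each address, the test of HATT converges in probability to that of $DT_*$. At the root it converges almost surely. At every other address it almost surely fails to converge.*

*Proof.* The root statement follows from (5). At each of the infinitely many times $n_k$, the tree has a single split. This proves the last statement.

We prove convergence in probability by induction on the length of the address. The induction claim is uniform over starting boxes $A$ near a cell of $DT_*$, and its target is the batch tree grown from $A$. That target is continuous in $A$ at each address. The base case is (5).

Take $N=\lceil\ln t\rceil$, and let $k$ be the first index at least $\kappa$ with $T_k>t$. Then $n_k$ is a stopping time. On $E_N$, for large $t$, (4) gives $n_k\le2t$ and $n_{k+1}\ge t/2$. By Theorem 3.4(d), with probability tending to one, $n_k<t/4$ and $n_{k+1}>4t$. The children present at time $t$ are then those created at $n_k$.

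Let $A'$ be the cell of the relevant child. Since $T_k>t$, it is within $O(t^{-1/4})$ of the corresponding batch cell. Given the stream up to $n_k$, later examples falling in $A'$ are i.i.d. from $P_{A'}$ and independent of their arrival times. If $n_k<t/4$, at least $ct$ of them arrive by time $t$, with probability tending to one. Apply the induction claim to this stream. ∎

### 3.2 Revision Complexity

Each new child repeats its parent's history from the beginning. Let $R_w(t)$ count revisions up to time $t$ over all nodes that have occupied address $w$.

**Theorem 3.6.** *If $w$ has depth $h$, then for every $\eta>0$, almost surely,*
$$R_w(t)=\frac{\lambda(t)^{h+1}}{(h+1)!}+O\bigl(\lambda(t)^{h+\eta}\bigr).$$

*Proof.* We show by induction that, on a small enough neighbourhood of the starting cell,
$$\sup_t\ \lambda(t)^{-h-\eta}\left|R_w(t)-\frac{\lambda(t)^{h+1}}{(h+1)!}\right|\tag{8}$$
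is tame for every $\eta>0$. Theorem 3.4(c) is the case $h=0$.

Let $w$ be one move followed by $w'$. Call root revision $k$ *good* if its test has $D\le d_0$. Choose $d_0$ and $\mathcal U$ so small that the relevant child cell of a good revision lies in the neighbourhood for $w'$. By (5), only good tests are in force from time $\nu'=\nu+(2\gamma/d_0)^2$ on. The other tests account for at most $\nu'$ revisions at $w$.

For good $k$, imagine running the child created at $n_k$ for ever, on all later examples in its cell. Let $Y_k$ be its variable (8) for $w'$. Put $Y_k=0$ for other $k$. Conditioning at $n_k$ gives $\mathbb EY_k^p\le C_p$. Hence $Y^*=\sup_kk^{-\eta}Y_k$ is tame, because
$$\mathbb E(Y^*)^p\le C_p\sum_kk^{-\eta p}<\infty\qquad(p>1/\eta).$$

Let $M_k\le t$ be the number of examples this child actually receives by time $t$. For good $k$, it contributes
$$\lambda(M_k)^h/h!+O\bigl(Y^*k^\eta\lambda(t)^{h-1+\eta}\bigr)$$
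revisions at $w$. This holds however $M_k$ depends on the data, since (8) is a supremum over all sample sizes.

If $n_k\ge\nu'$ and $k<R(t)$, then (3) and (4) give $n_k\le M_k\le n_{k+1}$. Therefore $|\lambda(M_k)-k|\le Y+1$. At most $\nu'+1$ indices $k\le R(t)$ fail these two conditions. Summing, and using $|R(t)-\lambda(t)|\le Y$, we obtain
$$R_w(t)=\sum_{k\le R(t)}\frac{k^h}{h!}+O\bigl(Y'\lambda(t)^{h+2\eta}\bigr)=\frac{\lambda(t)^{h+1}}{(h+1)!}+O\bigl(Y'\lambda(t)^{h+2\eta}\bigr).$$
Here $Y'$ is a polynomial in $Y,Y^*,\nu'$, so it is tame. Since $\eta$ is arbitrary, the induction is complete. ∎

## 4 Related Work

The closest results on HATT are the convergence lemmas of [1], restated in [2]. They treat finitely many tests and do not count revisions. Heyden et al. [4] observe sudden losses of accuracy when subtrees are pruned, and their method PLASTIC restructures the subtrees instead. Theorem 3.4 shows that pruning can recur for ever without drift or ties.

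Bühlmann and Yu [5] and Banerjee and McKeague [6] established the cube-root rate and Chernoff limit for a batch split point. These are the starting point of our calculation. They concern one deterministic sample size. In HATT, each estimation error determines the next sample size. Lemma 3.3 handles this infinite sequence of stopping times jointly, with the uniformity needed to descend the tree.

Amoukou et al. [11] give anytime-valid tests for committing to splits from a finite candidate set. Bressan et al. [12] maintain splits within a fixed additive tolerance under insertions and deletions. Our problem has a continuum of candidates and a tolerance that vanishes.

Doubly logarithmic switching counts also occur in online learning, through schedules designed for that purpose [13]. Here the schedule is a random by-product of the Hoeffding test. The lower bound below uses the standard bump construction of nonparametric statistics, stacked across scales in the manner of [14].

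Keeping subtrees when a threshold moves is not our idea. It is in the spirit of [4], and we understand that the River implementation [15] does something similar. Our contribution there is the guarantee of Theorem 5.4.

## 5 Performance

Our comparisons are analytical. We begin with the batch learner, whose root threshold has error $O(r_t)$ by Lemma 3.1(a). HATT holds the same root statistics, but its installed threshold is usually worse by a power of $t$.

**Theorem 5.1.** *Let $u_t$ be the error of HATT's root threshold. Almost surely,*
$$\limsup_{t\to\infty}t^{1/4}|u_t|=\sqrt{\gamma/b}.$$
*For every $\zeta>0$ there is $\eta>0$ such that $\Pr(|u_t|\ge t^{-1/3+\eta})\ge1-\zeta$ for all large $t$.*

*Proof.* Equations (1) and (5) give the upper bound on the limit superior. By (4), it is attained along $t=n_{k+1}-1$.

Let $k=R(t)$. By Theorem 3.4(b), $|u_t|\asymp T_k^{-1/4}=n_k^{-1/3+o(1)}$ and $\log_{4/3}\ln n_k-k\to\log_{4/3}W$. If $n_k>t^{1-6\eta}$, then $\log_{4/3}\ln t-\log_{4/3}W$ is within $C\eta+o(1)$ of an integer. Since $W$ has no atoms, this has probability at most $\zeta/2+o(1)$ for small $\eta$. Otherwise $|u_t|\ge t^{-1/3+2\eta-o(1)}$. ∎

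By (5), HATT keeps its root's loss in gain at $O(t^{-1/2})$. We next show that its number of threshold changes is optimal for this accuracy.

Let $\mathcal C$ be the family of two-class streams with $x$ uniform on $[0,1]$ and $q(x)=\Pr(y=1\mid x)$ satisfying
$$q\in[1/5,4/5],\qquad q'\in[0.48,0.52],\qquad q'\text{ Hölder continuous of some order}.$$

**Lemma 5.2.** *For a stream in $\mathcal C$, every interval is regular. At the root, $-C\le G''\le-c$ uniformly over $\mathcal C$. Along a segment $q+\omega g$ in $\mathcal C$, the optimal root threshold satisfies*
$$d\theta/d\omega=-a(\omega)\bigl(g(\theta)+O(\|g\|_1)\bigr),\qquad c\le a(\omega)\le C.$$

*Proof.* Rescale an interval of length $l$ to $[0,1]$. Let $q_-$ and $q_+$ be the means of $q$ on the two sides of $\theta$. Let $\phi$ be negative binary entropy, so that $4\le\phi''\le25/4$ on the range of $q$. Differentiation gives
$$G''=\bigl(\phi'(q_-)-\phi'(q_+)\bigr)q'+\phi''(q_-)\frac{(q-q_-)^2}{\theta}+\phi''(q_+)\frac{(q_+-q)^2}{1-\theta}.$$
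Both $2(q-q_-)/\theta$ and $2(q_+-q)/(1-\theta)$ lie in $[0.48\,l,\,0.52\,l]$. Hence
$$-Cl^2\le G''\le l^2\bigl(-2(0.48)^2+\tfrac{25}{16}(0.52)^2\bigr)<0.$$

Since $G$ vanishes at both ends, the root optimum lies in $[c,1-c]$. There
$$G'=q\ln\frac{q_-}{q_+}+(1-q)\ln\frac{1-q_-}{1-q_+},$$
so $\partial_\omega G'=(\phi'(q_-)-\phi'(q_+))g(\theta)+O(\|g\|_1)$. Apply the implicit function theorem. ∎

**Theorem 5.3.** *Fix $\rho>4/3$ and any learner, possibly randomised, that outputs a threshold $\theta_t$ after $t$ examples. There is a stream in $\mathcal C$ on which, almost surely, at least one of the following holds:*

- *$\limsup_t\sqrt t\,D(\theta_t)=\infty$;*
- *the threshold changes at least $\log_\rho\ln t-O(1)$ times by time $t$.*

*Proof.* Choose $\beta\in(1,2)$ with $4\beta/(2\beta+1)<\rho$. For a large $t_0$, put $t_i=\lceil t_0^{\rho^i}\rceil$ and $h_i=t_i^{-1/(2\beta+1)}$. Fix a smooth $\chi$ with values in $[0,1]$, supported on $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$.

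Start from $q_0(x)=(1+2x)/4$. Given $q_{i-1}$ with optimum $z$, consider the $i^4$ candidates
$$q_{i-1}(x)+\omega h_i^\beta\chi\bigl((x-z)/h_i\bigr),\qquad \omega\in\{i^{-4},2i^{-4},\dots,1\}.$$
For large $t_0$, the sum $\sum_ih_i^{\beta-1}$ is small. Any sequence of choices therefore stays in $\mathcal C$. It converges to some $q\in\mathcal C$, with $q'$ Hölder of every order below $\beta-1$.

By Lemma 5.2, the candidates' optima lie within $Ch_i^\beta<h_i/2$ of $z$, where the bump is flat. By the same lemma, they are separated by at least $2d_i$, where $d_i=ch_i^\beta i^{-4}$. The events that $\theta_{t_i}$ lies at distance less than $d_i$ from each optimum are thus disjoint. One has probability at most $i^{-4}$ under $q_{i-1}$. Let $q_i$ be its candidate.

The $\chi^2$ divergence of one example under $q_i$ from one under $q_{i-1}$ is at most $Ch_i^{2\beta+1}=C/t_i$. So the likelihood ratio of $t_i$ examples has bounded second moment. By Cauchy–Schwarz, the chosen event has probability at most $Ci^{-2}$ under $q_i$.

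Next, $\|q-q_i\|_2\le Ct_{i+1}^{-1/2}$. By Pinsker's inequality, passing to $q$ changes the law of $t_i$ examples by at most $C(t_i/t_{i+1})^{1/2}$ in total variation, which is summable. It moves the optimum by $O(h_{i+1}^\beta)=o(d_i)$.

By Borel–Cantelli, under $q$ the error of $\theta_{t_i}$ is almost surely at least $d_i/2$ for all large $i$. Consequently,
$$\sqrt{t_{i+1}}\,D(\theta_{t_i})\ge c\,i^{-8}\,t_i^{\rho/2-2\beta/(2\beta+1)}\longrightarrow\infty.$$
If $\sqrt t\,D(\theta_t)$ stays bounded, the threshold must change in every sufficiently late interval $(t_i,t_{i+1}]$. ∎

Thresholds must therefore keep changing, but subtrees need not be lost when they do. Define *Sliding HATT* by adding one step between steps 1 and 2 of Algorithm 3.1. At an internal node, move the threshold to the empirical optimum for the current attribute, leaving all descendants and their statistics in place. Those statistics then include examples routed by obsolete thresholds. This does not affect the rate.

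**Theorem 5.4.** *For Sliding HATT, almost surely, each address is revised finitely often. Its attribute is eventually that of $DT_*$, and its threshold has error $O(r_t)=O(t^{-1/3}\ln^{2/3}t)$.*

*Proof.* We use induction on depth. Let $A$ be the batch cell at the address. Let $A_i$ be the cell routed there when example $i$ arrives, taken to be empty if the node does not exist. It is determined by earlier examples. By induction, the node is created for the last time at a finite time $t_0$, and the faces of $A_i$ are then within $O(r_i)$ of those of $A$. Both facts are trivial at the root.

Consider the count of examples $i\in(t_0,t]$ of class $y$ lying in $A_i\cap\{x_j\in I\}$. Each term has conditional variance at most $C|I|$. Apply Freedman's inequality as for (3), with a union bound that includes all possible values of $t_0$. Almost surely, for all large $t$, every such count is within $\sqrt{t|I|\ell_t}+\ell_t$ of
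$$\sum_{t_0<i\le t}P(x\in A_i,\ x_j\in I,\ y).$$

Replacing $A_i$ by $A$ changes a term by $O(r_i)$. If $j=j_A$ and $I$ consists of local thresholds, the change is $O(r_i|I|)$, because $I$ stays away from the faces normal to that coordinate.

Now $\sum_{i\le t}r_i=O(tr_t)$, so the node holds $tP(A)(1+O(r_t))$ examples. Its empirical measure $\mu$ satisfies
$$\|\mu-P_A\|=O(r_t),\qquad |e(u)|=O\bigl(r_t|u|+|u|^{1/2}r_t^{3/2}+r_t^3\bigr).$$
The first bound shows that the best empirical test is eventually local. By (1) and (2), its offset satisfies
$$u^2=O\bigl(r_t|u|+|u|^{1/2}r_t^{3/2}+r_t^3\bigr),$$
so $|u|=O(r_t)$.

Its advantage over the null test and over every other attribute is eventually bounded below, while the Hoeffding bound tends to zero. Attribute $j_A$ is therefore eventually installed. From then on, sliding makes $\Gamma_n=0$ at every visit, and no further revision occurs. ∎

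For a sense of scale, take $q(x)=(1+2x)/4$ and $\delta=10^{-7}$. Then $\gamma^2\approx3.87$, $b\approx0.122$, $\sigma^2\approx0.261$ and $K\approx5.7$. The null test has a deadline of about $3{,}900$ examples. With the typical value $|Z|=0.35$, the asymptotic recursion puts the next two revisions near $2\times10^7$ and $2\times10^{12}$. These figures illustrate the formula and are not finite-sample guarantees.

## 6 Conclusions

On smooth numeric streams, HATT discards its tree infinitely often, on a random schedule with exponent $4/3$. Rebuilds become rare enough for convergence in probability to survive, and no equally accurate learner can improve that exponent on all such streams.

The rule has two costs. Thresholds go stale between revisions, and each correction removes a subtree. Sliding the threshold avoids both, with no need to correct the descendants' statistics.

Our results assume exact node statistics, smooth densities and a fixed depth. Approximate summaries of numeric attributes, and depths that grow with the stream, remain to be analysed.
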